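\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}
\newenvironment{pf}{\noindent\underline{\bf Proof:} }{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Risk Bounds for Multiclass Learning via Random Labels: The Price of Giving Up Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the worst-case advantage of active labeling depends on the number of classes $c$, for agnostic classification in the transductive setting. Suppose that $m$ adaptively chosen labels suffice to come within $\epsilon$ of the best full sample risk in a hypothesis class. We prove that i) for every bounded loss and every integer $r\ge1$, excess risk $r\epsilon+\eta$ is attainable from $O(r^3\eta^{-2}m(\ln c)^{1/r})$ random labels, ii) for the zero-one loss, $\Omega(m(\ln c)^{1/r})$ labels can be necessary for any excess risk below $(r+1)\epsilon$, even with a fixed number of adaptive rounds, and iii) when $c$ is unbounded, one additional round of queries can make an unlearnable family of problems learnable. The first two results show that reaching excess risk $\epsilon'$ without adaptivity costs $\Theta\big(m(\ln c)^{1/\lfloor\epsilon'/\epsilon\rfloor}\big)$ labels whenever $\epsilon'/\epsilon>1$ is not an integer. We prove corresponding results for risk bounds that hold for all posteriors at once, and close with some open questions.
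\end{abstract}

\section{Introduction}\label{intro}

A risk bound certifies the performance of a classifier on points whose labels it has not seen. When labels are expensive, the number of labels behind the certificate matters as much as its value.

In the \emph{transductive} setting \cite{Vapnik}, all inputs of a full sample are known in advance, and the quantity of interest is the risk on that sample. PAC-Bayesian bounds \cite{Derbeko,Begin} control this risk for every posterior on the hypothesis class, using a randomly labeled subset. Douglas, Kumar and Prasanth \cite{DKP} control it by means of the Hilbert coresets of Campbell and Broderick \cite{CB}. Their coresets are very small, but constructing one requires every label. They therefore propose an agnostic \emph{active} procedure, which alternates between updating a posterior and selecting new points, in the hope of much better sample complexity. This raises a basic question: how much can any such procedure gain over labeling points at random?

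For two classes there is a classical answer. Once its random choices are fixed, a procedure that reads $m$ labels has at most $2^m$ possible outputs, and $O(m/\eta^2)$ random labels select the best of them to within $\eta$. This is the counting argument behind \cite{BI,KMT}. It confines the gain to a factor that depends only on the accuracy. The framework of \cite{DKP}, however, is meant for multi-class tasks and general losses. With $c$ classes, counting gives $O(m\ln c/\eta^2)$. If the labels are strings or other structured objects, $\ln c$ is the length of a label, and the bound no longer limits the gain.

We show that the factor $\ln c$ is necessary if the excess risk may not double. If it may double, the factor drops to $(\ln c)^{1/2}$. If it may triple, the factor drops to $(\ln c)^{1/3}$, and so on. In detail, our contributions are the following.

\begin{itemize}
\item We turn any active learner with $m$ labels and excess risk $\epsilon$ into a learner with $O(r^3\eta^{-2}m(\ln c)^{1/r})$ \emph{random} labels and excess risk $r\epsilon+\eta$. This holds for every hypothesis class, bounded loss and distribution on the full sample (Theorem \ref{thm-learn}).

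\vspace{0.2cm}
\item We show that the exponent $1/r$ and the multiplier $r$ are both optimal. The lower bound uses the zero-one loss, and it holds against any fixed number of adaptive rounds (Theorems \ref{thm-lower} and \ref{thm-main}).

\vspace{0.2cm}
\item We treat the task of estimating the risks of all posteriors simultaneously. For the zero-one loss, the factor $(\ln c)^{1/r}$ suffices for any error above $(r+1)\epsilon$ and is necessary for any error below it (Theorems \ref{thm-cert} and \ref{thm-lower}).

\vspace{0.2cm}
\item For every $t$, we construct problems that are learnable to every accuracy $\epsilon$ with $\mathrm{poly}(1/\epsilon)$ labels in $t+1$ rounds, while $t$ rounds with any bounded number of labels leave excess risk tending to $1$ (Theorem \ref{thm-inf}). So the equivalence of active and passive learnability fails for unbounded label spaces, even when no assumption is made on the labels.
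\end{itemize}

Recent work on agnostic active learning \cite{PZ,Hanneke} concerns two classes and the dependence on accuracy and noise. Work on active testing \cite{Kossen,PPAT} reduces the variance of the risk estimate for a given model. Neither addresses the dependence on $c$. Feldman \cite{Feldman} separates queries from random examples in agnostic learning under a cryptographic assumption, whereas our separations are information-theoretic. Gains from adaptivity are also known for randomized numerical algorithms \cite{KNU} and linear bandits \cite{MXJ}. For our question, we know of no earlier upper bound better than counting.

Several of our tools come from elsewhere. Conditioning on random coordinates is the pinning argument of \cite{Montanari,RT}. Running a learner on artificial labelings is central to \cite{HKLM}. Lists of candidate labels are used in \cite{BCDMY}, and they are built by multiplicative weights in \cite{Cohen}. The lower bound uses polynomial secret sharing \cite{Shamir,BM} and pointer chasing, as in the round hierarchy of \cite{CG}. The new element in the upper bound is to apply the active learner repeatedly to labels resampled from its own previous run. The lower bound mirrors this recursion with nested secret sharing.

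\section{Problem Formulation}\label{formulation}

The full sample consists of $N$ known inputs and unknown labels $y\in[c]^N$, with $c\ge2$. It carries a known probability vector $p$, and we write $p(S)=\sum_{n\in S}p_n$ for the \emph{mass} of a set of points. We identify a hypothesis with its vector of predictions, so that $\cH\subseteq[c]^N$. For a loss $l:[c]\times[c]\to[0,1]$, the full sample risks of a hypothesis $h$ and of a posterior $\nu$ on $\cH$ are
\begin{equation}
R_y(h):=\sum_{n=1}^Np_n\,l(h_n,y_n),\qquad R_y(\nu):=\E_{h\sim\nu}R_y(h).
\end{equation}
We call $(N,c,p,\cH,l)$ a \emph{problem}. Nothing is assumed about $y$. A \emph{soft labeling} $\pi$ assigns a distribution $\pi_n$ on $[c]$ to each point, and $R_\pi$ is the expectation of $R_z$ when $z_n\sim\pi_n$.

\subsection{Summary of the Hilbert Coreset Bound}

The bound of \cite{DKP} replaces the function $R_y$ on $\cH$ by an approximation $\hat R$, which there is a weighted sum over a coreset. With $\norm{f}^2_{\nu,2}:=\E_{h\sim\nu}f(h)^2$, it reads
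\begin{equation}\label{hilbert}
R_y(\nu)\le\norm{\hat R}_{\nu,2}+\norm{\hat R-R_y}_{\nu,2}.
\end{equation}
If $\nu$ is given, the empirical risk on $M$ fresh random labels makes the last term at most $1/(2\sqrt M)$ in expectation, whatever $c$ is. Labels are therefore needed mainly for one of two purposes. The first is to find a good posterior. The second is to find a single $\hat R$ that serves all posteriors, which means controlling
\begin{equation}
\norm{\hat R-R_y}:=\sup_\nu\norm{\hat R-R_y}_{\nu,2}=\max_{h\in\cH}|\hat R(h)-R_y(h)|.
\end{equation}

\subsection{Learning and Certification via Label Queries}

A \emph{procedure with $m$ labels}, $m\ge1$, is a randomized algorithm that knows the problem and reads at most $m$ coordinates of $y$. Each choice may depend on the earlier answers. The procedure has \emph{$t$ rounds} if it reads the labels in $t$ batches, each chosen from the answers to earlier batches. It is \emph{passive} if the points are drawn independently from $p$. Computation is unrestricted. We consider two kinds of procedures:
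\begin{itemize}
\item An \emph{$\epsilon$-learner} outputs a posterior $\nu$ with $\E R_y(\nu)\le\min_{h\in\cH}R_y(h)+\epsilon$ for every $y$.
\item An \emph{$\epsilon$-certifier} outputs a function $\hat R:\cH\to[0,1]$ with $\E\norm{\hat R-R_y}\le\epsilon$ for every $y$.
\end{itemize}
Minimizing $\hat R$ turns an $\epsilon$-certifier into a $2\epsilon$-learner with the same queries. We will use Hoeffding's maximal inequality in the following form. If the means of $F$ functions with values in $[0,1]$ are estimated from $V$ independent draws, then
\begin{equation}\label{hoeffding}
\E[\text{largest estimation error}]\le\sqrt{\ln(2F)/(2V)}.
\end{equation}

\section{Risk Bounds via Random Labels}\label{upper}

Our first result removes adaptivity from an arbitrary learner.

\begin{theorem}\label{thm-learn}
Suppose that a problem has an $\epsilon$-learner with $m$ labels. Then, for every integer $r\ge1$ and every $\eta\in(0,1]$, it has a passive $(r\epsilon+\eta)$-learner with at most
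\begin{equation}
100\,r^3\,\eta^{-2}\,m\,(\ln c)^{1/r}
\end{equation}
labels.
\end{theorem}

By the minimax theorem we may assume that $y$ is drawn from a known prior. The proof then follows the experiment in \emph{Algorithm 1}. The \emph{record} of a run of the given learner $A$ consists of its random choices and the answers it receives.

\begin{table}[h]
\centering\normalsize
\begin{tabular}{|l|}
\hline
\textbf{Algorithm 1 (Resampling)}\\
\hline
\textbf{Given}: a prior on $y$, a procedure $A$, an integer $r$\\
$\cF_0\leftarrow$ a batch of random labeled points\\
$\tau_1\leftarrow$ the record of $A$ on $y$\\
\textbf{for} $j=1,\dots,r$ \textbf{do}\\
\quad $\cF_j\leftarrow\cF_{j-1}$ together with further random labeled points\\
\quad $\pi^j_n\leftarrow$ law of $y_n$ given $(\tau_j,\cF_j)$;\quad $\bar\pi^j_n\leftarrow$ law of $y_n$ given $\cF_j$\\
\quad \textbf{if} $j<r$ \textbf{then}\\
\qquad $\tilde\pi^j_n\leftarrow\pi^j_n$ where $\KL(\pi^j_n\|\bar\pi^j_n)$ is small, and $\bar\pi^j_n$ elsewhere\\
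\qquad draw pseudo-labels $z_n\sim\tilde\pi^j_n$ independently\\
\qquad $\tau_{j+1}\leftarrow$ the record of a fresh run of $A$ on $z$\\
\textbf{end for}\\
\textbf{return} $R_{\bar\pi^r}$ and a hypothesis minimizing it\\
\hline
\end{tabular}
\end{table}

The output depends only on the random labels $\cF_r$. The runs of $A$ serve only to analyze it. Two facts drive the analysis.

First, suppose that $\tau_j$ carries information $I$ about $y$. After at most $M$ random labels, it carries at most $I/M$ about a typical single label. The next run reads $m$ pseudo-labels, so $\tau_{j+1}$ carries roughly $Im/M$. We start from $I=m\ln c$. With $M$ of order $m(\ln c)^{1/r}$, the last record therefore says almost nothing about a typical label.

Second, let $\nu_j$ be the output of the $j^{th}$ run. Then $\nu_{j+1}$ is independent of $y$ given $(\tau_j,\cF_j)$. Up to small errors, this gives
\begin{equation}
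\E R_y(\nu_{j+1})=\E R_{\pi^j}(\nu_{j+1})\le\E R_{\pi^j}(\nu_j)+\epsilon=\E R_y(\nu_j)+\epsilon,
\end{equation}
so each run costs one $\epsilon$. The full proof is in the appendix.

The same experiment applies to certifiers, although there the error can double at each step. For the zero-one loss we avoid the doubling by shrinking the set of labels directly, as in \emph{Algorithm 2}.

\begin{table}[h]
\centering\normalsize
\begin{tabular}{|l|}
\hline
\textbf{Algorithm 2 (Label Lists)}\\
\hline
\textbf{Given}: $r$, $\epsilon$, an integer $J$;\quad $\gamma:=2\epsilon+3/J$,\quad $D:=[\min(c,J)]$\\
$L^1_n\leftarrow[c]$ for all $n$\\
\textbf{for} $j=1,\dots,r$ \textbf{do}\\
\quad choose representatives $g_j(h)\in G_j$ for the lists $L^j$ (Lemma \ref{lem-cover})\\
\quad \textbf{if} $j<r$ \textbf{then}\\
\qquad learn lists $L'$ for $G_j$ from fresh random labels (Lemma \ref{lem-list})\\
\qquad $L^{j+1}_n\leftarrow(L'_n\cap L^j_n)\cup D$\\
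\textbf{end for}\\
from fresh random labels, form estimates $\hat a(g)$ of $p\{n:g_n=y_n\in L^r_n\}$, $g\in G_r$\\
\textbf{return} $\hat R(h)=1-\hat a(g_r(h))-(r-1)\gamma/2$, clipped to $[0,1]$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm-cert}
Suppose that a problem has an $\epsilon$-certifier with $m$ labels. Let $r\ge1$ be an integer and $\eta\in(0,1]$. With a constant $C_r$ depending only on $r$:
\begin{enumerate}
\item[(a)] There is a passive $((2^{r+1}-2)\epsilon+\eta)$-certifier with at most $C_r\eta^{-2}m(\ln c)^{1/r}$ labels.
\item[(b)] For the zero-one loss, \emph{Algorithm 2} with $J=\lceil4r/\eta\rceil$ is a passive $((r+1)\epsilon+\eta)$-certifier with at most $C_r\eta^{-3}m(\ln c)^{1/r}$ labels.
\end{enumerate}
\end{theorem}

\section{Hard Instances and Tightness of the Bounds}\label{lower}

Throughout this section the loss is zero-one and $p$ is uniform. We split the sample into $r+1$ levels. Each level stores many secret-shared copies of the level below, in small hidden groups of points. An active learner can locate a group in the highest level that is not too corrupted and decode all lower levels, so it loses only one level. A learner with too few rounds never sees enough of any group, and loses all $r+1$.

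\subsection{The Hypothesis Class}\label{class}

The parameters are positive integers $r,t,\Lambda,k,u,b_0,N$, where $u\le\Lambda$, $u$ divides $k$, $k\ge2u$ and $N\ge(r+1)\Lambda k$. For $s=0,\dots,r$, \emph{level} $s$ is the set of points $\{s\}\times\mathbb Z_\Lambda\times[k]$. Each level has mass $\lambda:=\Lambda k/N$. The remaining points are \emph{idle}, and all hypotheses predict one fixed label there.

A \emph{seed} $\sigma\in\mathbb Z_\Lambda^k$ partitions each level $s\ge1$ into the $\Lambda$ \emph{$\sigma$-groups}
\begin{equation}
\{(s,\,x+\sigma(j),\,j):j\in[k]\},\qquad x\in\mathbb Z_\Lambda.
\end{equation}
Put $b_s:=(t\Lambda k/u)^s\,b_0$, and let $\mathbb F_s$ be the field with $2^{b_s}$ elements. For $s\ge1$ we have $b_s\ge k$, so we can fix distinct elements $\xi_1,\dots,\xi_k$ of $\mathbb F_s$.

A \emph{sharing} of a message $\mu\in\mathbb F_s^u$ along $\sigma$ is a table of symbols of $\mathbb F_s$ on level $s$, built as follows. For each $\sigma$-group, choose a polynomial $f$ of degree less than $2u$ whose upper $u$ coefficients are $\mu$. Write $f(\xi_j)$ at the $j^{th}$ point of the group. Sharings have two standard properties:
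\begin{itemize}
\item[(S1)] Two different polynomials give the same symbol at fewer than $2u$ points of a group.
\item[(S2)] If the lower $u$ coefficients are uniformly random, then any $u$ symbols of the group are independent and uniform, whatever $\mu$ is.
\end{itemize}

A hypothesis is specified by seeds $\sigma_1,\dots,\sigma_t$ and by $t$ tables on each level. The tables on level $0$ are arbitrary, with symbols in $\mathbb F_0$. On level $s\ge1$, table $i$ is a sharing along $\sigma_i$. Its message is $\sigma_{i+1}$ if $i<t$, and is the list of all symbols on level $s-1$ if $i=t$. Both kinds of message fit into $ub_s=t\Lambda kb_{s-1}$ bits, and we fix injective encodings. The label predicted at a point consists of $\sigma_1$ and the $t$ symbols at that point. The class can thus be realized with any number of classes $c$ satisfying
\begin{equation}\label{alphabet}
\log_2c\ge k\log_2\Lambda+t\,b_r.
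\end{equation}
By (S1), the seeds and the symbols on one level determine the hypothesis on that level and on all lower levels.

\subsection{Choice of Prior and the Role of Rounds}

With $t+1$ rounds, one can follow the chain of seeds and then decode. This remains possible when $y$ is far from every hypothesis.

\begin{lemma}\label{lem-active}
Let $1/\eta\ge t$ be an integer with $32u/\eta^2\le k$. The problem above has a $(\lambda+(t+5)\eta)$-learner and a $(\lambda/2+(t+5)\eta)$-certifier. Both use $t+1$ rounds and at most $u(C/\eta)^{t+4}$ labels, where $C$ is an absolute constant.
\end{lemma}

For the lower bound, let $y$ be a random hypothesis: the seeds, the symbols on level $0$ and all lower coefficients are independent and uniform. Then $\min_hR_y(h)=0$. Call a set of points \emph{$\sigma$-sparse} if it meets every $\sigma$-group in at most $u$ points.

\begin{lemma}\label{lem-rounds}
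Suppose that each fixed set of at most $M+1$ points is $\sigma$-sparse with probability at least $1-\beta$ for a uniform seed $\sigma$. Then every $t$-round procedure with $M$ labels that outputs a labeling, in $\cH$ or not, has expected risk at least
\begin{equation}
(r+1)\lambda-M/N-t^2\beta-2^{-b_0}
\end{equation}
under this prior.
\end{lemma}

\subsection{Results}

Suitable choices of the parameters, made in the appendix, give the following lower bound.

\begin{theorem}\label{thm-lower}
Fix integers $r,t\ge1$ and numbers $\epsilon>0$ and $0<\epsilon'<\min\{(r+1)\epsilon,1\}$. There is a constant $C'$, depending only on these, such that the following holds for all $c\ge C'$ and $m\ge C'\ln\ln c$. Some problem with $c$ classes, zero-one loss and uniform $p$ has a $(t+1)$-round $\epsilon$-learner with $m$ labels, while every $t$-round $\epsilon'$-learner for it needs at least $m(\ln c)^{1/r}/C'$ labels. If $\epsilon'<1/2$, the same statement holds with certifiers in place of learners.
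\end{theorem}

Let $M_t(m,c,\epsilon,\epsilon')$ be the least $M$ such that every problem with $c$ classes that has an $\epsilon$-learner with $m$ labels also has a $t$-round $\epsilon'$-learner with $M$ labels. Define $M_0$ in the same way for passive learners, so that $M_t\le M_0$. We apply Theorems \ref{thm-learn} and \ref{thm-lower} with $r=\lfloor\epsilon'/\epsilon\rfloor$ and $\eta=\epsilon'-r\epsilon$ to obtain our main result.

\begin{theorem}\label{thm-main}
Fix $t\ge0$ and $0<\epsilon<\epsilon'<1$ such that $\epsilon'/\epsilon$ is not an integer. For $c\ge C'$ and $m\ge C'\ln\ln c$,
\begin{equation}
M_t(m,c,\epsilon,\epsilon')=\Theta\Big(m\,(\ln c)^{1/\lfloor\epsilon'/\epsilon\rfloor}\Big).
\end{equation}
The constants depend only on $t$, $\epsilon$ and $\epsilon'$.
\end{theorem}

Letting the number of levels grow gives a separation at all accuracies at once.

\begin{theorem}\label{thm-inf}
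For every $t\ge1$ there is a sequence of problems with zero-one loss, uniform $p$ and $N\to\infty$ that has the following properties.
\begin{enumerate}
\item[(a)] For every $\epsilon\in(0,1)$, each problem has a $(t+1)$-round $\epsilon$-learner and $\epsilon$-certifier with at most $(Ct/\epsilon)^{t+4}$ labels, where $C$ is an absolute constant.
\item[(b)] With $t$ rounds and at most $N^{1/12}$ labels, every learner has worst-case excess risk $1-o(1)$, and every certifier has worst-case error at least $1/2-o(1)$.
\end{enumerate}
\end{theorem}

\section{Conclusions}

We have determined how the worst-case gain of active labeling depends on the number of classes. The exponent of $\ln c$ is a step function of the permitted loss in accuracy, with one step at each integer ratio. In this worst-case sense, a bounded number of rounds is no better than random sampling. For the proposal of \cite{DKP} this has two consequences. With a moderate number of classes, a large saving must come from the accuracy factor $\eta^{-2}$ or from assumptions on the labels. With very large label spaces, iteration can be indispensable, and no fixed number of iterations is enough.

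Several questions remain open. Theorem \ref{thm-main} excludes integer ratios $\epsilon'/\epsilon$, and we have not optimized the dependence of its constants on the accuracies. For certifiers with the zero-one loss, we locate each step only to within one unit of $\epsilon'/\epsilon$. For certifiers with a general loss, we do not know whether the multiplier must grow exponentially in $r$. Finally, our passive procedures are not computationally efficient, and it would be useful to know for which classes they can be made so.

\appendix

\subsection{Proof of Theorems \ref{thm-learn} and \ref{thm-cert}(a)}

A passive procedure with a fixed sample size can be taken to be a map from the finitely many possible samples to posteriors, or to $[0,1]^{\cH}$. These maps form a compact convex set, and for each $y$ the expected error is continuous and convex in the map. By the minimax theorem, it suffices to attain the stated error on average for an arbitrary known prior on $y$.

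Let $J\ge1$ be an integer, and put
\[
\delta:=1/J,\qquad B:=\lceil(\ln c)^{1/r}\rceil,\qquad M:=mBJ^2,\qquad I_j:=\frac{m\ln c}{B^{j-1}}.
\]
We use $r+1$ independent batches of $M$ random labeled points, numbered $0,\dots,r$. We may assume that $A$ never reads a label twice.

\emph{Heavy points.} Let $\cF_0$ be batch $0$, and let $\kappa$ be the largest mass of a set of at most $m$ points absent from it. Points with $p_n\le\delta/m$ contribute at most $\delta$ to such a set. Every other point is absent with probability at most $e^{-M\delta/m}\le\delta$. Hence $\E\kappa\le2\delta$.

\emph{Decay of information.} We complete the specification of \emph{Algorithm 1} while proving by induction that the conditional mutual information satisfies
\begin{equation}\label{info}
I(y;\tau_j\mid\cF_{j-1})\le I_j.
\end{equation}
This holds for $j=1$, because the random choices of $A$ are independent of $(y,\cF_0)$ and leave at most $c^m$ possible answer sequences.

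Assume (\ref{info}), and let $W_1,\dots,W_M$ be the labeled points of batch $j$. Their locations are independent of $(y,\tau_j,\cF_{j-1})$. By the chain rule and data processing,
\[
\sum_{i=1}^M\sum_np_n\,I(y_n;\tau_j\mid\cF_{j-1},W_1,\dots,W_{i-1})=I(W_1,\dots,W_M;\tau_j\mid\cF_{j-1})\le I_j.
\]
Fix an index $i$ for which the inner sum is at most $I_j/M$, and set $\cF_j:=(\cF_{j-1},W_1,\dots,W_{i-1})$. Then
\begin{equation}\label{pin}
\E\sum_np_n\,\KL(\pi^j_n\|\bar\pi^j_n)\le\frac{I_j}{M}=\delta^2\,\frac{I_{j+1}}{m}.
\end{equation}

For $j<r$, let $\tilde\pi^j_n:=\pi^j_n$ if $\KL(\pi^j_n\|\bar\pi^j_n)\le I_{j+1}/m$, and $\tilde\pi^j_n:=\bar\pi^j_n$ otherwise. By (\ref{pin}) and Markov's inequality, the altered points have expected mass at most $\delta^2$. In particular,
\begin{equation}\label{trunc}
\E\norm{R_{\tilde\pi^j}-R_{\pi^j}}\le\delta.
\end{equation}
Write $P_\pi$ for the law of the record of $A$ when the labels are drawn independently from a soft labeling $\pi$. By the chain rule, $\KL(P_{\tilde\pi^j}\|P_{\bar\pi^j})$ is the expected sum of $\KL(\tilde\pi^j_n\|\bar\pi^j_n)$ over the queried points. It is therefore at most $I_{j+1}$. Given $\cF_j$, the law $P_{\bar\pi^j}$ is fixed, and $\tau_{j+1}$ depends on $y$ only through $\tilde\pi^j$. Thus
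\[
I(y;\tau_{j+1}\mid\cF_j)\le I(\tilde\pi^j;\tau_{j+1}\mid\cF_j)\le\E\,\KL(P_{\tilde\pi^j}\|P_{\bar\pi^j})\le I_{j+1},
\]
which completes the induction.

For $j=r$ we have $I_{r+1}/m\le1$. Pinsker's and Jensen's inequalities turn (\ref{pin}) into
\begin{equation}\label{last}
\E\norm{R_{\pi^r}-R_{\bar\pi^r}}\le\delta.
\end{equation}

\emph{Pseudo-labels.} Fix $j<r$, and condition on $(\tau_j,\cF_j,\tau_{j+1})$. Each pseudo-label that was not queried still has law $\tilde\pi^j_n$. So does each pseudo-label at a point of batch $0$, where $\tilde\pi^j_n$ is a point mass. The other points have mass at most $\kappa$. Together with (\ref{trunc}), this gives
\begin{equation}\label{round}
\E\,\big\|\,\E[R_z\mid\tau_j,\cF_j,\tau_{j+1}]-R_{\pi^j}\big\|\le3\delta.
\end{equation}

\emph{Learners.} Let $\nu_j$ be the output determined by $\tau_j$, and put $\rho_j:=\E R_y(\nu_j)=\E R_{\pi^j}(\nu_j)$. We have $\rho_1\le\E\min_hR_y(h)+\epsilon$. Since $\tau_{j+1}$ is independent of $y$ given $(\tau_j,\cF_j)$,
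\begin{align*}
\rho_{j+1}=\E R_{\pi^j}(\nu_{j+1})&\le\E R_z(\nu_{j+1})+3\delta&&\text{by (\ref{round})}\\
&\le\E R_z(\nu_j)+\epsilon+3\delta&&\text{since $A$ is an $\epsilon$-learner}\\
&\le\rho_j+\epsilon+4\delta&&\text{by (\ref{trunc}).}
\end{align*}
The minimizer $\hat h$ of $R_{\bar\pi^r}$ is a function of $\cF_r$. By (\ref{last}),
\[
\E R_y(\hat h)=\E R_{\bar\pi^r}(\hat h)\le\E R_{\bar\pi^r}(\nu_r)\le\rho_r+\delta\le\E\min_hR_y(h)+r\epsilon+4r\delta.
\]
Take $J=\lceil4r/\eta\rceil\le5r/\eta$. Since $B\le2(\ln c)^{1/r}$, the number of labels is $(r+1)M\le100r^3\eta^{-2}m(\ln c)^{1/r}$. This proves Theorem \ref{thm-learn}.

\emph{Certifiers.} Let $\hat R_j$ be the output determined by $\tau_j$, and put $e_j:=\E\norm{\hat R_j-R_y}$, so that $e_1\le\epsilon$. Jensen's inequality gives $\E\norm{\hat R_j-R_{\pi^j}}\le e_j$, and hence $\E\norm{R_{\pi^j}-R_y}\le2e_j$. Jensen's inequality and (\ref{round}) also give $\E\norm{\hat R_{j+1}-R_{\pi^j}}\le\epsilon+3\delta$. Therefore $e_{j+1}\le2e_j+\epsilon+3\delta$, and $e_r\le(2^r-1)(\epsilon+3\delta)$. By (\ref{last}),
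\[
\E\norm{R_{\bar\pi^r}-R_y}\le2e_r+\delta\le(2^{r+1}-2)\epsilon+6\cdot2^r\delta.
\]
Taking $J=\lceil6\cdot2^r/\eta\rceil$ proves Theorem \ref{thm-cert}(a). \hfill\rule{2mm}{2mm}

\subsection{Proof of Theorem \ref{thm-cert}(b)}

We may assume $\epsilon\le1$. Let $\delta:=1/J$, and let $\gamma$ and $D$ be as in \emph{Algorithm 2}. We first prove the two lemmas that the algorithm uses.

\begin{lemma}\label{lem-cover}
Suppose that there is an $\epsilon$-certifier with $m$ labels for the zero-one loss. Let $D\subseteq L_n\subseteq[c]$ and $|L_n|\le K$ for all $n$. Then there is a set $G\subseteq\cH$ with $|G|\le2J^2K^m$ in which every $h\in\cH$ has a representative $g$ satisfying
\[
p\{n:h_n\in L_n,\ h_n\ne g_n\}\le\gamma,\qquad p\{n:g_n\in L_n,\ h_n\ne g_n\}\le\gamma.
\]
\end{lemma}

\begin{pf}
If $c>J$, choose for each $h$ a label $d(h)\in D$ with $p\{n:h_n=d(h)\}\le\delta$. If $c\le J$, all lists equal $[c]$ and we put $d(h)=1$. Define $z^h_n:=h_n$ if $h_n\in L_n$, and $z^h_n:=d(h)$ otherwise. Among the hypotheses with a given value of $d$, take a maximal family with $\norm{R_{z^g}-R_{z^{g'}}}>2(\epsilon+\delta)$ for all distinct members $g,g'$.

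By Markov's inequality, the certifier has error at most $\epsilon+\delta$ with probability at least $\delta/2$ on each input. For fixed random choices it has at most $K^m$ outputs on the inputs $z^h$. Each output is this accurate for at most one member of the family. So the family has at most $2JK^m$ members. Let $G$ be the union of these families, of which there are at most $J$.

By maximality, each $h$ has some $g\in G$ with $d(g)=d(h)$ and $\norm{R_{z^h}-R_{z^g}}\le2(\epsilon+\delta)$. Now
\[
1-R_{z^h}(h)=p\{n:h_n\in L_n\},\qquad1-R_{z^g}(h)\le p\{n:h_n=g_n\in L_n\}+\delta.
\]
Subtracting gives the first inequality. The second follows by exchanging $g$ and $h$.
\end{pf}

\begin{lemma}\label{lem-list}
Let $G\subseteq[c]^N$ be nonempty, let $M\ge1$, and put $K':=\lceil2^J|G|^{J/M}\rceil$. From $JM$ random labels one can construct lists $L'_n$ of size at most $JK'$ such that, for every $y$,
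\[
\E\max_{g\in G}\,p\{n:g_n=y_n\notin L'_n\}\le2\delta.
\]
\end{lemma}

\begin{pf}
We first describe one pass, which uses $M$ labels. Give each $g\in G$ weight $1$. At any time, the list at $n$ consists of the labels that are predicted at $n$ by at least a $1/K'$ fraction of the total weight. When a sampled point $n$ has $y_n$ outside its current list, multiply by $K'$ the weight of every $g$ with $g_n=y_n$.

Each step at most doubles the total weight. So any fixed $g$ is multiplied at most $\ln(2^M|G|)/\ln K'\le\delta M$ times. The pass returns the lists in force just before a uniformly random step. Each sampled point is independent of the lists then in force. Hence, for each fixed $g$, the points with $g_n=y_n$ outside the returned list have expected mass at most $\delta$.

Make $J$ independent passes, and let $L'_n$ be the union of the lists they return. Let $U_i$ be the set of points whose label lies in none of the first $i$ lists, and put $\phi_i:=\max_gp\{n\in U_i:g_n=y_n\}$. Apply the guarantee of pass $i+1$ to the $g$ that attains $\phi_i$. This gives
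\[
\E[p(U_i)-p(U_{i+1})]\ge\E\phi_i-\delta\ge\E\phi_J-\delta.
\]
Summing over $i=0,\dots,J-1$ yields $1\ge J(\E\phi_J-\delta)$, as required.
\end{pf}

We now analyze \emph{Algorithm 2}, using Lemma \ref{lem-list} with $M=mBJ$ and $B=\lceil(\ln c)^{1/r}\rceil$. Put $a_j(h):=p\{n:h_n=y_n\in L^j_n\}$, so that $a_1(h)=1-R_y(h)$. Let $\varphi_j$ be the maximum in Lemma \ref{lem-list} at stage $j$.

The lists are nested. A point counted by $a_j(h)$ but not by $a_{j+1}(h)$ has $h_n=y_n\in L^j_n\setminus L'_n$. We split these points according to whether $g_j(h)$ agrees with $h$ there. By Lemma \ref{lem-cover}, for all $h$,
\[
0\le a_j(h)-a_{j+1}(h)\le\gamma+\varphi_j,\qquad|a_r(h)-a_r(g_r(h))|\le\gamma.
\]
By (\ref{hoeffding}), a final sample of $\lceil J^2\ln(2|G_r|)\rceil$ labels estimates $a_r$ on $G_r$ with expected largest error at most $\delta$. Therefore
\[
\E\norm{\hat R-R_y}\le\frac{r-1}{2}\gamma+2(r-1)\delta+\gamma+\delta\le(r+1)\epsilon+4r\delta\le(r+1)\epsilon+\eta.
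\]

It remains to count the labels. Let $K_j$ be the largest list size at stage $j$, and put $\ell_j:=\ln(2J^2K_j)$. Then $|G_j|\le e^{m\ell_j}$ and $K_{j+1}\le J(K'+1)\le3J\,2^Je^{\ell_j/B}$. Since $\ln(6J^32^J)\le3J$, we get $\ell_{j+1}\le\ell_j/B+3J$. Also $\ell_1\le\ln c+3J$, so $\ell_r\le B+3rJ$. The total number of labels is
\[
(r-1)mBJ^2+O\big(mJ^2(B+rJ)\big)\le C_r\eta^{-3}m(\ln c)^{1/r}.
\]
This proves Theorem \ref{thm-cert}(b). \hfill\rule{2mm}{2mm}

\subsection{Proof of Lemma \ref{lem-active}}

Fix an arbitrary $y$, and put $w:=32u/\eta^2$ and $P:=(4/\eta)^t$. A label that does not have the form described in Section \ref{class} is treated as matching nothing.

\emph{Probes.} A probe reads the label of a uniformly random point $n$. It continues only if $n$ lies in a level $s\ge1$ and the label supplies a seed $\sigma_1$. It then performs steps $i=1,\dots,t$, one per round. In step $i$ it does the following for each tuple $(\sigma_1,\dots,\sigma_i)$ found so far.
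\begin{enumerate}
\item Read a uniformly random set of $w$ points in the $\sigma_i$-group of $n$.
\item List all polynomials of degree less than $2u$ that match the $i^{th}$ symbol at $\eta w/2$ or more of these points.
\item If $i<t$, each listed polynomial whose message encodes a seed extends the tuple by that seed. If $i=t$, then for each listed polynomial output one hypothesis that has these seeds and has the message as its symbols on level $s-1$, if one exists.
\end{enumerate}
Each list has fewer than $4/\eta$ members. Otherwise, by (S1) and inclusion--exclusion, $4/\eta$ of the polynomials would together match at least $2w-16u/\eta^2>w$ points. So a probe outputs at most $P$ hypotheses and reads at most $1+tPw$ labels, in $t+1$ rounds.

Let $A_h:=\{n:h_n=y_n\}$. Say that a point $n\in A_h$ in a level $s\ge1$ \emph{supports} $h$ if, for each of the $t$ seeds of $h$, the group of $n$ contains at least $\eta k$ points of $A_h$. The points of $A_h$ in levels $s\ge1$ that do not support $h$ have mass at most $t\eta$.

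Suppose that a probe starts at a point that supports $h$. It reads the correct $\sigma_1$. For the correct tuple in step $i$, the number of points read that lie in $A_h$ is hypergeometric. Its mean is at least $\eta w$, and its variance is at most its mean. By Chebyshev's inequality, the polynomial of $h$ is missed with probability at most $4/(\eta w)\le\eta/8$. Since $t\eta\le1$, with probability at least $1/2$ the probe outputs a hypothesis that equals $h$ on all levels below $s$.

\emph{All hypotheses at once.} Starting from level $0$, collect consecutive levels into bands, closing a band as soon as its mass reaches $\eta$. Let $0=s_0<s_1<\dots<s_q=r+1$ be the boundaries. Each band has mass at most $\lambda+\eta$, and $q-1\le1/\eta$.

The \emph{$i$-prefix} of a hypothesis is its restriction to the levels below $s_i$. For $1\le i\le q-1$, call an $i$-prefix \emph{heavy} if the points in levels $s\ge s_i$ that support some hypothesis with this prefix have mass at least $\eta$. One probe outputs a hypothesis with a given heavy prefix with probability at least $\eta/2$. As a probe has at most $P$ outputs, there are at most $2P/\eta$ heavy $i$-prefixes for each $i$, and at most $2P/\eta^2$ in all.

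Run $T:=\lceil(2/\eta)\ln(2P/\eta^3)\rceil$ independent probes in parallel. Let $\cC$ consist of their outputs and one arbitrary hypothesis. With probability at least $1-\eta$, every heavy prefix occurs in $\cC$. Call this event \emph{success}.

For $g\in\cC$ and $0\le i\le q$, let $\alpha(g,i)$ be the mass of the points of $A_g$ that are idle or lie in levels below $s_i$. For $h\in\cH$, let $i\le q-1$ be the largest index such that some $g\in\cC$ has the same $i$-prefix as $h$, and fix such a $g$. On success, either $i+1=q$ or the $(i+1)$-prefix of $h$ is not heavy. In both cases $A_h$ has mass at most $(t+1)\eta$ in the levels $s\ge s_{i+1}$. Adding the band between $s_i$ and $s_{i+1}$, we obtain
\begin{equation}\label{band}
0\le1-R_y(h)-\alpha(g,i)\le\lambda+(t+2)\eta\qquad\text{for all }h\in\cH.
\end{equation}

\emph{Output.} In the first round, also read an independent uniform sample of $\lceil\eta^{-2}\ln(2(TP+1)(q+1))\rceil$ points. By (\ref{hoeffding}), it gives estimates $\hat\alpha$ of all the $\alpha(g,i)$ with expected largest error at most $\eta$.

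The learner outputs the $g\in\cC$ that maximizes $\hat\alpha(g,q)$. Since $1-R_y(g)=\alpha(g,q)\ge\alpha(g,i)$, inequality (\ref{band}) bounds its expected excess risk by $\lambda+(t+2)\eta+2\eta+\eta$. The last term accounts for failure.

The certifier outputs $1-\hat\alpha(g,i)-(\lambda+(t+2)\eta)/2$ at $h$, clipped to $[0,1]$. Its expected error is at most $(\lambda+(t+2)\eta)/2+2\eta$.

Both use $T(1+tPw)$ labels plus the uniform sample, which is at most $u(C/\eta)^{t+4}$ in total. \hfill\rule{2mm}{2mm}

\subsection{Proof of Lemma \ref{lem-rounds}}

We may assume that the procedure is deterministic. Let $\Pb$ be the prior. For $i\in[t]$, let $\Pb_i$ be the law obtained from $\Pb$ by replacing tables $i,\dots,t$ on all levels $s\ge1$ with independent uniform symbols. Under $\Pb_i$, the labeling is independent of $\sigma_{i+1},\dots,\sigma_t$.

Fix the seeds and a set $Q$ that is sparse for each of $\sigma_i,\dots,\sigma_t$. We claim that the labels $y_Q$ on $Q$ have the same conditional law under $\Pb$ and $\Pb_i$. To see this, generate the tables one at a time, in order of level. By (S2), a table with index at least $i$ is uniform on $Q$ given all earlier tables. A table with index less than $i$ depends only on the seeds and on fresh randomness, in the same way under both laws. The claim follows.

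Fix a point $n$ that is not idle. Let $Q_i$ consist of $n$ and the points read in the first $i$ rounds. Let $E_i$ be the event that $Q_i$ is sparse for each of $\sigma_i,\dots,\sigma_t$. For a fixed set $Q$, the event $Q_i=Q$ depends only on $y_Q$. Summing the claim over $Q$ and the seeds therefore gives
\begin{equation}\label{hybrid}
\Pb(E\cap E_i)=\Pb_i(E\cap E_i)
\end{equation}
for every event $E$ determined by the seeds, $Q_i$ and $y_{Q_i}$.

The set $Q_1$ is fixed, so $\Pb(E_1)\ge1-t\beta$. For $i<t$, the set $Q_{i+1}$ is determined by $Q_i$ and $y_{Q_i}$, and under $\Pb_i$ it is independent of $\sigma_{i+1},\dots,\sigma_t$. By (\ref{hybrid}),
\[
\Pb(E_{i+1})\ge\Pb_i(E_{i+1}\cap E_i)\ge\Pb_i(E_i)-t\beta=\Pb(E_i)-t\beta.
\]
Hence $\Pb(E_t)\ge1-t^2\beta$.

Let $E$ be the event that $n$ is not read and its label is predicted correctly. Under $\Pb_t$, the last symbol at $n$ is uniform and independent of all other labels, so $\Pb_t(E)\le2^{-b_0}$. By (\ref{hybrid}), the prediction at $n$ is correct with probability at most
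\[
\Pb(n\text{ is read})+t^2\beta+2^{-b_0}.
\]
Summing over the points that are not idle, each with weight $1/N$, proves the lemma. \hfill\rule{2mm}{2mm}

\subsection{Proof of Theorems \ref{thm-lower} and \ref{thm-inf}}

Lemma \ref{lem-rounds} applies to learners, since one can draw a hypothesis from the posterior they output.

\emph{Proof of Theorem \ref{thm-lower}.} Constants here may depend on $r,t,\epsilon,\epsilon'$. Choose $\lambda_0$ with
\[
\epsilon'/(r+1)<\lambda_0<\min\{\epsilon,1/(r+1)\}.
\]
Then choose an integer $1/\eta\ge t$ so large that
\[
\lambda_0+(t+5)\eta\le\epsilon,\qquad(r+1)\lambda_0-(t^2+4)\eta>\epsilon'.
\]
For a large integer $\Lambda$, set
\[
u:=\Big\lceil6\ln\frac{r\Lambda}{\eta}\Big\rceil,\qquad k:=\frac{32u}{\eta^2},\qquad b_0:=\Big\lceil\log_2\frac1\eta\Big\rceil,\qquad N:=\Big\lceil\frac{\Lambda k}{\lambda_0}\Big\rceil.
\]
For large $\Lambda$ we have $u\le\Lambda$ and $\lambda_0-\eta/(r+1)\le\lambda\le\lambda_0$. The ratio $k/u$ is constant, so the right side of (\ref{alphabet}) is $O(\ln^2\Lambda+\Lambda^r)=O(\Lambda^r)$. For large $c$ we can therefore take $\Lambda=\Theta((\ln c)^{1/r})$. Lemma \ref{lem-active} gives a $(t+1)$-round $\epsilon$-learner with $m_0=O(u)=O(\ln\ln c)$ labels.

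Put $M':=\lfloor u\Lambda/2\rfloor-1$, and fix a set of at most $M'+1$ points. For a uniform seed, the number of its points in a given group is a sum of $k$ independent indicators, with mean at most $u/2$. By Chernoff's bound, this number exceeds $u$ with probability at most $e^{-u/6}$. There are $r\Lambda$ groups, so Lemma \ref{lem-rounds} applies with $\beta=\eta$. Also $M'/N\le\eta$. Every $t$-round procedure with $M'$ labels thus has expected risk at least $(r+1)\lambda-(t^2+2)\eta$.

For $m\ge m_0$, take $d:=\lfloor m/m_0\rfloor$ disjoint copies of this sample, with the product hypothesis class. The risk is the average of the risks on the copies. Running the learner on all copies in parallel gives a $(t+1)$-round $\epsilon$-learner with $m$ labels.

Now consider a $t$-round learner with at most $\eta dM'$ labels, and draw the copies independently from the prior. For each copy we obtain a single-copy procedure with $M'$ labels, by simulating the other copies and stopping before a round that would exceed $M'$ labels in the chosen one. In any run, at most $\eta d$ copies receive more than $M'$ queries. Stopping therefore changes the average risk by at most $\eta$, and the expected risk of the learner is at least
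\[
(r+1)\lambda-(t^2+3)\eta\ge(r+1)\lambda_0-(t^2+4)\eta>\epsilon'.
\]
The best hypothesis has risk $0$, so this is not an $\epsilon'$-learner. Finally, $\eta dM'=\Omega(m\Lambda)=\Omega(m(\ln c)^{1/r})$.

For certifiers, choose $2\epsilon'/(r+1)<\lambda_0<\min\{2\epsilon,1/(r+1)\}$. Then choose $\eta$ so that $\lambda_0/2+(t+5)\eta\le\epsilon$ and $(r+1)\lambda_0-(t^2+4)\eta>2\epsilon'$. Averaging the certifiers of Lemma \ref{lem-active} over the copies gives an $\epsilon$-certifier. A $t$-round $\epsilon'$-certifier yields a $t$-round $2\epsilon'$-learner, to which the same lower bound applies. \hfill\rule{2mm}{2mm}

\medskip
\emph{Proof of Theorem \ref{thm-inf}.} For $\Lambda\ge2$, take
\[
u=1,\qquad r+1=b_0=\Lambda,\qquad k=32\Lambda^2,\qquad N=32\Lambda^4.
\]
Then $\lambda=1/\Lambda$, and there are no idle points.

Given $\epsilon$, let $1/\eta:=\lceil(t+6)/\epsilon\rceil$. If $1/\eta\le\Lambda$, Lemma \ref{lem-active} applies and gives error at most $(t+6)\eta\le\epsilon$. Otherwise $N\le32/\eta^4$, and we read all the labels. This proves (a).

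Two distinct points share a group with probability at most $1/\Lambda$. So Lemma \ref{lem-rounds} applies with $\beta=(M+1)^2/\Lambda$, which tends to $0$ when $M\le N^{1/12}=O(\Lambda^{1/3})$. The expected risk of any $t$-round learner is then $1-o(1)$. The bound for certifiers follows by minimizing $\hat R$. This proves (b). \hfill\rule{2mm}{2mm}

\begin{thebibliography}{99}
\bibitem{Vapnik} V. Vapnik, \emph{Statistical Learning Theory}. Wiley, 1998.
\bibitem{Derbeko} P. Derbeko, R. El-Yaniv, and R. Meir, ``Explicit learning curves for transduction and application to clustering and compression algorithms,'' \emph{J. Artif. Intell. Res.}, vol. 22, 2004.
\bibitem{Begin} L. B\'egin, P. Germain, F. Laviolette, and J.-F. Roy, ``PAC-Bayesian theory for transductive learning,'' in \emph{AISTATS}, 2014.
\bibitem{DKP} S. Douglas, P. Kumar, and R. K. Prasanth, ``Risk bounds for learning via Hilbert coresets,'' arXiv:2103.15569, 2021.
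\bibitem{CB} T. Campbell and T. Broderick, ``Automated scalable Bayesian inference via Hilbert coresets,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.
\bibitem{BI} G. M. Benedek and A. Itai, ``Learnability with respect to fixed distributions,'' \emph{Theoret. Comput. Sci.}, vol. 86, 1991.
\bibitem{KMT} S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis, ``Active learning using arbitrary binary valued queries,'' \emph{Machine Learning}, vol. 11, 1993.
\bibitem{PZ} E. Price and Y. Zhou, ``A competitive algorithm for agnostic active learning,'' in \emph{NeurIPS}, 2023.
\bibitem{Hanneke} S. Hanneke, ``Agnostic active learning is always better than passive learning,'' in \emph{NeurIPS}, 2025.
\bibitem{Kossen} J. Kossen, S. Farquhar, Y. Gal, and T. Rainforth, ``Active testing: Sample-efficient model evaluation,'' in \emph{ICML}, 2021.
\bibitem{PPAT} K. Ashouritaklimi, V. Kilian, D. Huang, T. Rainforth, and F. Caron, ``Prediction-powered active testing,'' arXiv:2607.08347, 2026.
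\bibitem{Feldman} V. Feldman, ``On the power of membership queries in agnostic learning,'' \emph{J. Mach. Learn. Res.}, vol. 10, 2009.
\bibitem{KNU} D. Krieg, E. Novak, and M. Ullrich, ``On the power of adaption and randomization,'' arXiv:2406.07108, 2024.
\bibitem{MXJ} A. Maiti, Y. Xu, and K. Jamieson, ``On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits,'' arXiv:2605.15663, 2026.
\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{SODA}, 2012.
\bibitem{HKLM} M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, ``Realizable learning is all you need,'' in \emph{COLT}, 2022.
\bibitem{BCDMY} N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff, ``A characterization of multiclass learnability,'' in \emph{FOCS}, 2022.
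\bibitem{Cohen} A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang, ``Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back,'' preprint, 2025.
\bibitem{Shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, 1979.
\bibitem{BM} G. R. Blakley and C. Meadows, ``Security of ramp schemes,'' in \emph{CRYPTO}, 1984.
\bibitem{CG} C. L. Canonne and T. Gur, ``An adaptivity hierarchy theorem for property testing,'' in \emph{CCC}, 2017.
\end{thebibliography}

\end{document}
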